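# On Polylogarithmic Approximation of the Longest Increasing Subsequence of a Data Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergün and Jowhari, and independently Gál and Gopalan, proved that deterministic streaming algorithms with O(1) passes need Ω(√n) space to approximate the length of the longest increasing subsequence within a small constant factor. Up to polylogarithmic terms, this bound persists for polylogarithmic approximation factors. We show that for such factors it fails for randomized algorithms. For every constant δ > 0 we give a randomized one-pass algorithm that uses O(n^δ) bits. On a stream of n polynomially bounded positive integers, it returns a (log n)^{O(1)}-approximation with high probability. The exponent of log n depends on δ and on the polynomial bound. We bound only space, not running time, and we do not settle the case of constant approximation factors.

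## 1 Introduction

A basic measure of how sorted a sequence σ is, is the length LIS(σ) of its longest increasing subsequence. A streaming algorithm reads the n items of σ from left to right and must estimate this length with memory much smaller than n. Exact computation requires linear space [10], so the problem is one of approximation. Its deterministic space complexity has been understood since 2008. The main remaining question is how much randomization helps.

**Previous results.** Gopalan, Jayram, Krauthgamer and Kumar [10] gave a deterministic one-pass (1+ε)-approximation that stores O(√(n/ε)) items. Ergün and Jowhari [6] proved that, for some constant ε > 0, every deterministic algorithm with O(1) passes needs Ω(√n) bits. Gál and Gopalan [8] independently obtained the bound Ω(√(n/ε)). Chakrabarti [3] showed that the communication problems behind these proofs have efficient randomized protocols. Gál, Kol, Saxena and Yu [9] extended the square-root bound to randomized algorithms facing a white-box adversary.

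The complementary quantity n − LIS(σ) can be approximated within 1+ε in polylogarithmic space [13, 14]. This gives no multiplicative guarantee when LIS(σ) is near √n. Andoni, Nosatzki, Sinha and Stein [2] gave a nonadaptive sampling algorithm which yields an n^{o(1)}-approximation in streaming space O(n^{1/2+ε}). Mitzenmacher and Seddighin [12] go below √n when the algorithm may choose the order in which the input arrives. To our knowledge, no polylogarithmic approximation in space n^{1/2−Ω(1)} was known in the ordinary model, even with O(1) passes.

**Our contributions.** Our main result, Theorem 4.1, is a randomized one-pass (log n)^{O(1)}-approximation in O(n^δ) bits. It holds for every fixed δ > 0 and for values bounded by a fixed polynomial in n. Deterministic algorithms with the same guarantee need √n/(log n)^{O(1)} bits, even with polylogarithmically many passes. Section 5 gives a short proof of this along the lines of [6].

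Our algorithm has two-sided error, and we claim no polynomial bound on its running time. It does not decide whether the bound of [6] holds for randomized (1+ε)-approximation.

The proof has two parts. Section 3 shows how to detect a chain of length b among W blocks, up to a polylogarithmic factor, while reading each block with probability at most W^γ/b, for any fixed γ > 0. Section 4 turns this test into a streaming algorithm. The difficulty there is that even one block is too expensive to read in full, so the relevant part of it must be predicted before it arrives.

The closest earlier work is [2]. Our chain problem is a version of its Block-LIS problem, for which it obtains a subpolynomial factor. Sampling on a tree of intervals appears in [1, 2, 11]. The telescoping identity in Lemma 3.2 is the standard one for multiplicative weights, as in Cover's universal portfolios [5]. The breakpoints of Section 4 are those of patience sorting, which is used approximately in [10] and recursively in [4].

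## 2 Preliminaries

The input is σ(1), …, σ(n), with values in [m] = {1, …, m}. Both n and m are known in advance. Increasing means strictly increasing. An α-approximation is a number between LIS(σ)/α and LIS(σ). Space includes all workspace and all stored random bits. Logarithms are to base 2.

A *range* is an interval (a,c] with integers 0 ≤ a < c ≤ m. A *block* is a set of ranges. Given blocks A_1, …, A_W, a *chain of length r* consists of indices i_1 < … < i_r and ranges (a_k,c_k] ∈ A_{i_k} with c_k ≤ a_{k+1} for all k < r. A range (a,c] *holds* the chain if a ≤ a_1 and c_r ≤ c.

A *dyadic interval* has the form {j2^k+1, …, (j+1)2^k}. The *anchor* of an interval I ⊆ [W] is the longest dyadic interval contained in I, taking the leftmost one in case of a tie. Disjoint intervals have distinct anchors. If the anchor of I has length 2^k, then |I| < 4·2^k.

We use the following Chernoff bound. If X is a sum of independent random variables with values in [0,D], then Pr[X ≥ 2E[X] + λD] ≤ e^{−λ}.

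## 3 Detecting long chains from a sample of the blocks

Fix constants γ ∈ (0,1) and K ≥ 1. By decreasing γ we may assume that 1/γ is an integer. Throughout this section W is sufficiently large and m ≤ W^K. The blocks A_1, …, A_W are arbitrary but fixed. We look for a chain of length b, and until Theorem 3.1 we assume W^γ < b ≤ W.

### 3.1 The approach

Finding the best chain in a random set of blocks and scaling up its length can greatly overestimate the answer, because the chain adapts to the sample. We instead cut the problem into parts recursively. The cuts are drawn from distributions that are fixed before the sample is seen, which prevents overestimation.

These distributions are trained in Θ(log W) rounds. Describing suitable cuts along one branch of the recursion takes O(log W log log W) bits on average. An average round therefore loses only a factor 2^{O(log log W)}. The recursion can enter an unsampled part only by moving to an earlier round. Since the number of rounds is a small fraction of the recursion depth, few blocks are read.

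### 3.2 The estimator

Let t be a sufficiently large power of two, depending only on γ, and put B = t^{4/γ}. Let d be the largest integer with 10B^d ≤ b, and let J = ⌊γd/4⌋. For large W,

$$\tfrac{\gamma}{2}\log_B W\le d\le \log W,\qquad J\ge \gamma d/8,\qquad B^J\le t^d .$$

A parameter τ ∈ (0,1) will be fixed in the proof of Theorem 3.1.

A *box* is a product R = I × (a,c] of a nonempty interval I ⊆ [W] and a range. Let len(R) be the maximum length of a chain that has its indices in I and is held by (a,c]. A *split* of R is a sequence s = (R_1, …, R_B) of boxes R_k = I_k × (a_k,c_k] contained in R, such that I_k lies entirely before I_{k+1} and c_k ≤ a_{k+1}. Write Split(R) for the set of splits. Concatenating chains gives

$$\sum_{k=1}^B \operatorname{len}(R_k)\le \operatorname{len}(R). \tag{1}$$

A *marking* ξ marks each pair (h,D), with h ∈ [d] and D ⊆ [W] dyadic, independently with probability t/B. A box is *marked at height h* if the pair consisting of h and the anchor of its index interval is marked. The B parts of a split are thus marked independently. The probability that none is marked is

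$$p=(1-t/B)^B\le e^{-t}\le \gamma/128 .$$

Draw independent markings ξ_1, …, ξ_J. For a height 0 ≤ h ≤ d, a round 0 ≤ j ≤ J, a box R and any marking ξ, we define a number in [τ,1].

**Procedure** Z_{h,j}(R; ξ)

1. If j = 0, return τ.
2. If h = 0, return 1 when R = {i} × (a,c] with (a,c] ∈ A_i, and return τ otherwise.
3. If R has no split, return τ.
4. For each split s = (R_1, …, R_B), let X_{h,j}(s; ξ) be the average of Z_{h−1,j}(R_k; ξ) over the parts marked by ξ at height h. If no part is marked, let it be the average of Z_{h−1,j−1}(R_k; ξ) over all B parts.
5. Let π be the probability distribution on Split(R) with π(s) proportional to ∏_{i=1}^{j−1} X_{h,i}(s; ξ_i). Return Σ_s π(s) X_{h,j}(s; ξ).

The value Z_{h,j}(R; ξ) depends only on ξ_1, …, ξ_{j−1} and on the marks of ξ at heights at most h. In particular, it has the same distribution for every random marking ξ independent of ξ_1, …, ξ_{j−1}.

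**Lemma 3.1.** *For every box R, height h and round j ≥ 1, we have E[Z_{h,j}(R; ξ_j)] ≤ τ + len(R)/B^h.*

*Proof.* Fix ξ_1, …, ξ_J and let ξ be a new random marking. It suffices to prove the bound for Z_{h,j}(R; ξ), which we do for all j ≥ 0 by induction on h. Steps 1–3 satisfy it.

In step 5 the distribution π is fixed. The marks of ξ at height h are independent of the values at height h−1. By symmetry among the parts,

$$E[X_{h,j}(s;\xi)]=\frac1B\sum_{k=1}^B\Big((1-p)\,E[Z_{h-1,j}(R_k;\xi)]+p\,E[Z_{h-1,j-1}(R_k;\xi)]\Big).$$

The induction hypothesis and (1) bound this by τ + len(R)/B^h. ∎

### 3.3 The estimator on a long chain

Define the total loss of a box by

$$\lambda_h(R)=\sum_{j=1}^J E\Big[\log\frac1{Z_{h,j}(R;\xi_j)}\Big].$$

**Lemma 3.2.** *Let h ≥ 1 and let G ⊆ Split(R) be nonempty. Let R′ be a uniformly random part of a uniformly random split in G. Then*

$$\lambda_h(R)\le \log\frac{|\mathrm{Split}(R)|}{|G|}+E[\lambda_{h-1}(R')]+p\log\frac1\tau .$$

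*Proof.* The normalizing constants in step 5 telescope, so

$$\prod_{j=1}^J Z_{h,j}(R;\xi_j)=\frac1{|\mathrm{Split}(R)|}\sum_{s\in \mathrm{Split}(R)}\ \prod_{j=1}^J X_{h,j}(s;\xi_j).$$

Restrict the sum to G and use concavity of the logarithm. This gives

$$\lambda_h(R)\le \log\frac{|\mathrm{Split}(R)|}{|G|}+\frac1{|G|}\sum_{s\in G}\sum_{j=1}^J E\Big[\log\frac1{X_{h,j}(s;\xi_j)}\Big].$$

Fix s ∈ G. Let ℓ_j be the average, over its parts R_k, of E[log(1/Z_{h−1,j}(R_k; ξ))] for a new random marking ξ. Then ℓ_j ≥ 0 and ℓ_0 = log(1/τ).

The marks of ξ_j at height h are independent of the values averaged in step 4. Concavity and symmetry therefore give

$$E[\log(1/X_{h,j}(s;\xi_j))]\le(1-p)\ell_j+p\,\ell_{j-1}.$$

The sum of the right side over j ∈ [J] is at most ℓ_1 + … + ℓ_J + pℓ_0. Finally, ℓ_1 + … + ℓ_J is the average of λ_{h−1} over the parts of s. ∎

We apply this lemma with splits that cut a long chain into B equal pieces. We leave small margins between the pieces, so that many splits qualify. Put

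$$M=\max(W,m),\qquad z=\lceil\log_B\log W\rceil,\qquad H=12B^2(z+3)\log(M+1).$$

Thus H = O(log W log log W).

**Lemma 3.3.** *If len(R) ≥ b, then λ_d(R) ≤ H + dp log(1/τ).*

*Proof.* Take a chain of length b in R, with indices i_r and ranges (a_r,c_r] for r ∈ [b]. Extend each of the three sequences i, a, c by 0 for r < 1 and by M for r > b. All three are nondecreasing, and c_{r−1} ≤ a_r ≤ c_r for every r.

Let g_h = B^{h−z} for h ≥ z, and let g_h = 0 for h < z. Define w_0 = 1 and w_{h+1} = B(w_h + 4g_h). For h ≤ d,

$$w_h\le B^h(1+4h/B^z)\le 5B^h .$$

A *run of height h* is a set of w_h consecutive integers. When h ≥ 1, divide it into B consecutive groups of size w_{h−1} + 4g_{h−1}. The middle w_{h−1} integers of each group form a *child* run.

Consider a run {f, …, l} of height h, and write g = g_h. A box [u,u′] × (v,v′] *fits* this run if

$$i_{f-2g}\le u\le i_f,\quad i_l\le u'\le i_{l+2g},\quad a_{f-2g}\le v\le a_f,\quad c_l\le v'\le c_{l+2g}. \tag{2}$$

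Suppose a run is contained in [b] and a box contains the chain elements numbered by the run. Then any choice of fitting boxes for the B children is a split of that box, because the B groups are disjoint and lie inside the run.

We now descend at random. Choose θ uniformly in [5B^d]. Start with the run P_d = {θ+1, …, θ+w_d} ⊆ [b] and the box R_d = R. Given P_h and R_h with h ≥ 1, let G_h be the set of splits whose parts fit the children of P_h. Choose a uniform split in G_h and a uniform child P_{h−1}. Let R_{h−1} be the corresponding part.

Since g_0 = 0, the box R_0 equals {i_r} × (a_r,c_r] for some r. Hence λ_0(R_0) = 0. By Lemma 3.2, it remains to show that

$$\sum_{h=1}^d E\Big[\log\frac{|\mathrm{Split}(R_h)|}{|G_h|}\Big]\le H. \tag{3}$$

For a sequence x ∈ {i,a,c} put

$$\varphi_{x,r}(\rho)=\log(x_{r+\rho}-x_{r-\rho}+1).$$

This is nondecreasing in ρ and lies in [0, log(M+1)].

A split is specified by 4B endpoints. By (2), in G_h each endpoint ranges independently over an interval [x_{r−g}, x_{r+g}]. Here g = g_{h−1}, the sequence x is one of i, a, c, and r ∈ P_h is the center of one of the margins.

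In an arbitrary split of R_h, the same endpoint lies in [x_{r−ρ}, x_{r+ρ}] for ρ = B^{h+2}. For h < d this follows because R_h fits P_h, the sequences a and c interlace, and w_h + 2g_h + 1 ≤ ρ. For h = d we have ρ ≥ b, so the interval is [0,M]. Consequently

$$\log\frac{|\mathrm{Split}(R_h)|}{|G_h|}\le\sum_{\text{endpoints}}\big(\varphi_{x,r}(B^{h+2})-\varphi_{x,r}(g_{h-1})\big).$$

All terms are nonnegative. For each endpoint, r − θ is determined by the earlier choices of children, which are independent of θ. So r takes any given value with probability at most 1/(5B^d) ≤ 2B/b. Each sequence x serves at most 2B endpoints, and B^{h+2} = g_{h+z+2}. The left side of (3) is therefore at most

$$\frac{4B^2}{b}\sum_{x\in\{i,a,c\}}\sum_{r=1}^b\sum_{h=1}^d\big(\varphi_{x,r}(g_{h+z+2})-\varphi_{x,r}(g_{h-1})\big).$$

The innermost sum telescopes with lag z+3, so it is at most (z+3) log(M+1). This proves (3). ∎

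### 3.4 The blocks that are read

For a range (a,c], our estimator is

$$\bar Z(a,c)=\frac1J\sum_{j=1}^J Z_{d,j}\big([W]\times(a,c];\,\xi_j\big).$$

The recursive calls made by the procedure depend on the markings but not on the contents of the blocks. Say that block i is *read* if step 2 consults it while evaluating Z̄(a,c) for some range (a,c].

**Lemma 3.4.** *Each block is read with probability at most 10B·W^{3γ/4}/b.*

*Proof.* A call Z_{h,j}(R; ξ) makes calls Z_{h−1,j′}(R′; ξ′) with R′ ⊆ R, of two kinds:

- j′ = j, ξ′ = ξ, and R′ is marked by ξ at height h;
- j′ < j, and ξ′ is one of ξ, ξ_{j′}, ξ_{j′+1}.

Block i is read only at the end of a sequence of nested calls, of heights d, …, 0, whose index intervals contain i and whose rounds are positive. The *type* of such a sequence records its rounds, which of ξ_1, …, ξ_J each call uses, and the anchors of its d lower boxes.

There are at most 2^{d+J} ≤ 4^d nonincreasing sequences of rounds. Given the rounds, there are at most 3^d choices for the markings used. The anchor lengths are nonincreasing powers of two, so they can be chosen in at most $\binom{d+\lfloor\log W\rfloor}{d}$ ways. An anchor of length 2^k is within distance 4·2^k of i, which leaves at most 9 choices for it. Since (log W)/d ≤ (2/γ) log B, the number of types is at most

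$$\big(108e\,(1+(2/\gamma)\log B)\big)^d\le t^d$$

when t is large enough.

The round decreases fewer than J times. A given type therefore requires at least d−J specified marks. These are at distinct heights, so they are independent. They are all present with probability at most (t/B)^{d−J} ≤ t^{2d}B^{−d}. The union bound over types gives

$$t^{3d}B^{-d}=(B^d)^{3\gamma/4}B^{-d}\le 10B\,W^{3\gamma/4}/b.\qquad ∎$$

**Theorem 3.1.** *For all constants γ ∈ (0,1) and K ≥ 1 there is a constant C with the following property. For sufficiently large W, m ≤ W^K and any target b ∈ [W], there is a test with a random seed of O(W log³ W) bits. The seed determines a sample S ⊆ [W]. The test accepts or rejects each range using only the seed and the blocks A_i with i ∈ S. Moreover:*

1. *Pr[i ∈ S] ≤ W^γ/b for every i.*
2. *For any fixed blocks, the following holds with probability at least 1 − W^{−K}. Every range holding a chain of length b is accepted, and every accepted range holds a chain of length at least b/(log W)^C.*
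3. *Given the seed and membership queries to the sampled blocks, acceptance of a range and membership in S can be decided in (log W)^{O(1)} workspace.*

*Proof.* If b ≤ W^γ, take S = [W] and test exactly. A box contains a chain of length r ≥ 2 if and only if it contains two consecutive boxes with chains of lengths ⌊r/2⌋ and ⌈r/2⌉. Trying all cuts recursively takes polylogarithmic space.

Otherwise choose τ with log(1/τ) = 2⌈8H/J⌉. Then τ tends to 0 as W grows, and 1/τ = (log W)^{O(1)}. One *trial* draws the markings, computes Z̄(a,c) within a factor 2, and accepts if the result is at least √τ/2.

Suppose (a,c] holds a chain of length b. By concavity and Lemma 3.3,

$$E\Big[\log\frac1{\bar Z(a,c)}\Big]\le \frac HJ+\frac{dp}{J}\log\frac1\tau\le\frac18\log\frac1\tau .$$

Since Z̄ ≤ 1, Markov's inequality gives Z̄(a,c) ≥ √τ with probability at least 3/4. In that event the trial accepts.

Suppose instead that every chain held by (a,c] has length at most τB^d. Lemma 3.1 gives E[Z̄(a,c)] ≤ 2τ. Acceptance requires Z̄(a,c) ≥ √τ/4, which has probability at most 8√τ ≤ 1/4. Also τB^d ≥ b/(log W)^C for a suitable C.

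The test takes the majority of O(log W) independent trials. A union bound over the at most m² ranges proves part 2. Let S be the set of blocks read by any trial. Lemma 3.4 then gives part 1. The seed consists of the O(W log³ W) marks.

For part 3, evaluate the recursion depth first and recompute values when they are needed. The depth is d, and a split has an O(log W)-bit description. Only sums, products and quotients of positive numbers occur. Measure error by the absolute logarithm of the ratio between the computed and the true value. Each level multiplies the existing error by at most 2J and adds the error of W^{O(1)} roundings. Hence floating-point numbers with O(d log J + log W) bits suffice. Membership in S is decided by running the recursion on empty blocks and watching which ones are consulted. ∎

## 4 Approximating LIS in one pass

### 4.1 Parameters and regular subsequences

Let m ≤ n^κ for an integer constant κ ≥ 1, and let r ≥ 2 be an integer constant. Put

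$$U=\kappa r^2,\qquad q=Ur,\qquad W=\lceil n^{1/(qr)}\rceil,\qquad T=W^q,\qquad \Lambda=W^U .$$

Then T = O(n^{1/r}) and Λ^U = W^{κqr} ≥ m. We assume that n is sufficiently large. We use Theorem 3.1 with γ = 1/q and a sufficiently large constant K. Write η = 2^U(log W)^C.

Append copies of the value 1 until the stream has length W^{qr} = O(n). This does not change LIS(σ). Regard the positions as the leaves of a complete W-ary tree. A vertex of height k is a *window* of W^k consecutive positions.

A *profile* is a sequence β = (β_1, …, β_{qr}) of powers of two in [W]. There are (log n)^{O(1)} profiles. A nonempty set of positions in a window I is *β-regular in I* if, whenever it meets a window V ⊆ I of height k ≥ 1, it meets exactly β_k children of V.

**Lemma 4.1.** *For some profile β, the stream has an increasing subsequence that is β-regular in the root and has length ∏_k β_k ≥ LIS(σ)/(4 log W)^{qr}.*

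*Proof.* Start with a longest increasing subsequence and process the heights k = 1, …, qr in order. When we reach height k, all occupied windows of height k−1 contain equally many of its items.

Group the occupied windows of height k by their number of occupied children, rounded down to a power of two. Keep the group that contains the most items, and let β_k be its power of two. Trim each window in the group to β_k occupied children. This retains a fraction at least 1/(2(log W+1)) ≥ 1/(4 log W) of the items. ∎

Fix a profile β. For each *tier* s = 0, …, r we construct a one-pass procedure End_s(I,y). Here I is a window of height sq and y ≥ 0 is an integer. The procedure returns a value c ∈ [m] ∪ {∞}. We call the answer *correct* if both of the following hold.

- **Completeness.** The answer c is at most the last value of every increasing subsequence that is β-regular in I and has all values greater than y.
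- **Soundness.** If c < ∞, then I contains an increasing subsequence with values in (y,c] and length at least ∏_{k≤sq}(β_k/η).

The procedure End_0 returns its single item if that item exceeds y, and returns ∞ otherwise. At every tier, the answer for y ≥ m is ∞.

### 4.2 The recursive procedure

Consider End_s(I,y_0) with s ≥ 1. The T descendants of I of height (s−1)q are its *slots*. The windows inside I of greater height, including I, are its *internal windows*. Let b be the product of β_k over (s−1)q < k ≤ sq, so that b ≤ T.

For the analysis, imagine an independent execution of End_{s−1}(x,y) for every slot x and every y. Denote its answer by F_x(y). We first define the output in terms of these answers. Section 4.3 shows that very few of the executions have to be performed.

We cannot afford to try all m starting values in a slot. We therefore use U stages with successively finer grids, and refine a grid only near the ends of chains found at the previous stage. For u ∈ [U] put Δ_u = Λ^{U−u}, and let ⌊y⌋_u be y rounded down to a multiple of Δ_u. For 0 ≤ u ≤ U put b_{u,k} = ⌈β_k/2^u⌉.

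For each stage u and each internal window V, draw an independent seed for the test of Theorem 3.1. Its target is b_{u,k}, where k is the height of V. Let S_{u,V} be its sample, viewed as a set of children of V.

Each slot x has a *query set* Q_u(x) at stage u. The first one, Q_1(x), consists of the Λ multiples of Δ_1 in [0,Λ^U).

**Procedure** End_s(I,y_0)

For u = 1, …, U define the following.

1. For each slot x, let A_u(x) be the set of ranges (a,c] such that some y ∈ Q_u(x) satisfies a ≤ y and F_x(y) ≤ c.
2. For each internal window V, from the bottom up, let A_u(V) be the set of ranges accepted by the stage-u test of V. The test is applied to the blocks A_u(V_1), …, A_u(V_W) of the children of V.
3. Define sets of *breakpoints* from the top down, starting with Y_u(I) = {y_0}. Let V be internal of height k. For y ∈ Y_u(V) and 1 ≤ g < b_{u,k}, let P(y,g,i) be the least c such that (y,c] holds a chain of length g in the blocks A_u(V_1), …, A_u(V_{i−1}), if such a c exists. Put P(y,0,i) = y. Let Y_u(V_i) be the set of all these values P(y,g,i).
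4. If u < U, let Q_{u+1}(x) consist of all multiples of Δ_{u+1} in the intervals [⌊y⌋_u, ⌊y⌋_u+Δ_u), for y ∈ Y_u(x).

Return the least c such that (y_0,c] ∈ A_u(I) for some u. If there is none, return ∞.

Step 3 multiplies the number of breakpoints by at most β_k at height k. Hence

$$|Y_u(x)|\le b,\qquad |Q_u(x)|\le\Lambda b. \tag{4}$$

**Lemma 4.2.** *Suppose all answers F_x(y) are correct and all tests satisfy the conclusion of Theorem 3.1(2). Then End_s(I,y_0) is correct.*

*Proof.* For soundness, we claim that if V has height k, then every range in A_u(V) contains the values of an increasing subsequence of V of length at least ∏_{k′≤k}(β_{k′}/η). For slots this is the soundness of F_x. At an internal window, an accepted range holds a chain of length at least b_{u,k}/(log W)^C ≥ β_k/η. Concatenating the corresponding subsequences of the children proves the claim.

For completeness, fix an increasing subsequence that is β-regular in I, has values greater than y_0, and ends with the value c*. For each slot x that it meets, let a_x + 1 and c_x be its first and last values in x.

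Call such a slot *visible at stage u* if ⌊a_x⌋_u ∈ Q_u(x). A *u-tree* is a subtree rooted at I whose leaves are slots met by the subsequence, and in which every internal vertex of height k has b_{u,k} children. The slots met by the subsequence form a 0-tree, and all of them are visible at stage 1.

Suppose there is a (u−1)-tree whose slots are visible at stage u. We show that either the output is at most c*, or u < U and there is a u-tree whose slots are visible at stage u+1. Applying this for u = 1, 2, … proves completeness.

Color a slot x of the tree *red* if some y ∈ Y_u(x) satisfies ⌊a_x⌋_u < y ≤ a_x. Color it *blue* otherwise. Going upward, give each internal vertex a color shared by at least half of its children. Since b_{u,k} = ⌈b_{u−1,k}/2⌉, there is a u-tree all of whose slots have the color of the root.

If that color is red, then Δ_u > 1 and so u < U. For a red slot x, the witnessing breakpoint satisfies ⌊y⌋_u = ⌊a_x⌋_u. By step 4, x is visible at stage u+1.

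Suppose the color is blue. For a vertex V of the blue u-tree, let a_V be a_x for its first slot in that tree, and let c_V be c_x for its last. We prove by induction on height that

$$y\in Y_u(V)\ \text{ and }\ y\le a_V\quad\Longrightarrow\quad (y,c_V]\in A_u(V). \tag{5}$$

Let V be a slot x. Since x is blue, y ≤ ⌊a_x⌋_u. Since x is visible, ⌊a_x⌋_u ∈ Q_u(x). The completeness of F_x gives F_x(⌊a_x⌋_u) ≤ c_x. So (5) follows from step 1.

Let V be internal of height k, with children V_{i_1}, …, V_{i_ℓ} in the blue tree, where ℓ = b_{u,k}. We show for g = 1, …, ℓ that (y, c_{V_{i_g}}] holds a chain of length g in the blocks up to index i_g.

The breakpoint y′ = P(y,g−1,i_g) exists and is at most a_{V_{i_g}}. For g = 1 this holds because y′ = y. For g > 1 it follows from the statement for g−1, since c_{V_{i_{g−1}}} ≤ a_{V_{i_g}}. As y′ ∈ Y_u(V_{i_g}), statement (5) for this child gives (y′, c_{V_{i_g}}] ∈ A_u(V_{i_g}). Append this range to the chain that defines y′.

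For g = ℓ we obtain a chain of the target length held by (y,c_V]. The test accepts this range, which proves (5). Taking V = I and y = y_0 shows that the output is at most c_I ≤ c*. ∎

**Lemma 4.3.** *If the constant K is large enough, End_r is correct with probability at least 1 − n^{−2}.*

*Proof.* Consider the blocks given to the stage-u test of V. They depend only on the answers F_x(y), the seeds of earlier stages, and the stage-u seeds of proper descendants of V. They are therefore independent of that test's seed, and Theorem 3.1(2) applies.

Let ε_s be the largest error probability of a tier-s call. There are at most T internal windows, so Lemma 4.2 gives

$$\varepsilon_0=0,\qquad \varepsilon_s\le Tm\,\varepsilon_{s-1}+UT\,W^{-K}.$$

Hence ε_r ≤ (2UTm)^r W^{−K}. The first factor is at most a power of W whose exponent does not depend on K. ∎

### 4.3 Running the procedure in small space

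A call draws all its seeds when it starts. From the seeds it assigns a *rank* ρ to each internal window and each slot. Put ρ(I) = U. For a child V′ of V, put ρ(V′) = ρ(V) if ρ(V) ≥ 1 and V′ ∈ S_{ρ(V),V}. Otherwise put ρ(V′) = max(ρ(V)−1, 0).

When a slot x begins, the call computes Q_u(x) for 1 ≤ u ≤ ρ(x). It runs End_{s−1}(x,y), in parallel and with fresh randomness, once for each y in the union of these sets. When the slot ends, it stores the answers and releases the memory of those executions. It performs no other executions.

**Lemma 4.4.** *This implementation can be carried out in one pass and returns the output defined in Section 4.2. Apart from its recursive calls, it uses O(T⁵) bits.*

*Proof.* We use induction along the stream. First, once a window V has ended, membership in A_u(V) can be decided from the stored answers for every 1 ≤ u ≤ ρ(V). For a slot this is immediate. For an internal window with u < ρ(V), all children have rank at least u. For u = ρ(V), the test reads only children in S_{u,V}, and these have rank u.

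Now let a slot x begin, and let 2 ≤ u ≤ ρ(x). To compute Q_u(x) we need Y_{u−1}(x). This set depends only on the stage-(u−1) blocks of the earlier siblings of x and of its ancestors below I. Those siblings have ended. Their parents have rank at least ρ(x) ≥ u, so their own ranks are at least u−1. Their blocks are therefore available. When I ends, the output is available because ρ(I) = U.

By (4), a slot has at most UΛb ≤ T³ stored answers. All answers and seeds together take O(T⁵) bits. The blocks are not stored. Membership in a block is decided by at most q nested uses of Theorem 3.1(3). The chains in step 3 are found by the halving recursion in the proof of that theorem. Only the breakpoint sets along the path to the current slot are stored. ∎

**Lemma 4.5.** *With probability 1 − O(n^{−2}), an execution of End_r never has more than O(T⁶ log n) calls running at once.*

*Proof.* Fix a call and one of its slots x. If ρ(x) ≥ 1, the rank drops at no more than U−1 of the q steps from I to x. Fix the set of steps at which it drops. This determines all ranks on the path.

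Each remaining step, from a window of height k, requires membership in a specified sample. This has probability at most 2^U W^{1/q}/β_k, and these events are independent. For a step with a drop we use the trivial bound 1 ≤ W/β_k. Summing over the at most 2^q sets of steps gives

$$\Pr[\rho(x)\ge1]\le 2^{q}\,2^{Uq}\,W^{U}/b .$$

During slot x the call runs at most UΛb·**1**[ρ(x) ≥ 1] calls of the next lower tier. This upper bound depends only on the call's own seeds. It is at most T³, and its expectation is O(W^{2U}), which is at most W^{3U}/2 for large n.

Fix a stream position, and let N_s be the number of tier-s calls running there. Thus N_r = 1. The tier-s calls all start at the beginning of the same window, and their number is determined before they draw their independent seeds. Conditionally on that number, the Chernoff bound gives

$$N_{s-1}\le W^{3U}N_s+3T^3\ln n$$

with probability at least 1 − n^{−3}. Since W^{3Ur} = T³, these inequalities imply Σ_s N_s = O(T⁶ log n). A union bound over the r tiers and the O(n) positions completes the proof. ∎

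**Main Algorithm.** For every profile β in parallel, run End_r on the whole stream with y_0 = 0. Output the largest value of ∏_{k=1}^{qr}(β_k/η) among the profiles whose answer is finite. If there is no such profile, or if some execution exceeds the bound of Lemma 4.5, stop and output 1.

There are (log n)^{O(1)} profiles. By Lemmas 4.3 and 4.5, for large n, with probability at least 1 − 1/n all answers are correct and no execution exceeds the bound. Soundness then shows that the output is at most LIS(σ). Lemma 4.1 and completeness show that it is at least

$$\mathrm{LIS}(\sigma)/(4\eta\log W)^{qr}=\mathrm{LIS}(\sigma)/(\log n)^{O(1)} .$$

The total space is always at most T^{11}(log n)^{O(1)} = O(n^{12/r}). Taking r = max(2, ⌈12/δ⌉), and storing the whole input when n is below a constant, we obtain our main result.

**Theorem 4.1.** *For all constants δ > 0 and κ ≥ 1 there are a constant C′ and a randomized one-pass streaming algorithm with the following guarantee. On every sequence σ of n positive integers bounded by n^κ, it uses O(n^δ) bits of space. With probability at least 1 − 1/n it outputs a (log n)^{C′}-approximation of LIS(σ).*

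The theorem also applies to the longest common subsequence in the asymmetric streaming model. There one string is streamed and the other is available by read-only random access. A (1+ε)-approximation in space Õ(√n/ε) is known in this model [7].

**Corollary 4.1.** *For every constant δ > 0, the length of the longest common subsequence of two strings of length n can be approximated within (log n)^{O(1)}, with high probability, in one pass and O(n^δ) bits in the asymmetric streaming model.*

*Proof.* We use the standard reduction. For each streamed symbol, emit the positions of its occurrences in the other string, in decreasing order. The increasing subsequences of the emitted stream correspond to the common subsequences. If nothing is emitted, output 0. Otherwise pad the stream with 1s to length n² and apply Theorem 4.1 with δ/2. ∎

## 5 Space lower bound for deterministic algorithms

We finish by checking that Theorem 4.1 needs randomization. The argument is the fooling-set argument of [6] with sparser rows. We include it only to make the separation self-contained; Gál and Gopalan [8] give a sharper dependence on the approximation factor.

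Let α and r be positive integers, and put k = 4α and n = kr². Consider binary matrices with r rows and kr columns. Such a matrix is streamed column by column. Entry (i,j) becomes the value (i−1)kr + j + 1 if it is one, and the value 1 if it is zero.

Divide the columns into r consecutive groups of k. Call a matrix *sparse* if each row has exactly one nonzero entry in each group. There are k^{r²} sparse matrices. Along an increasing subsequence of nonzero entries, neither the row nor the group decreases. A sparse matrix therefore has LIS at most (2r−1) + 1 = 2r.

Consider a deterministic α-approximation with p passes and S bits of memory. Its *transcript* lists the memory contents after each column in each pass. There are at most 2^{pSkr} transcripts.

**Lemma 5.1.** *At most (k/2)^{r²} sparse matrices share a transcript.*

*Proof.* Let 𝓕 be a nonempty family of sparse matrices with a common transcript. Let s_{i,g} be the number of columns in group g in which some member of 𝓕 has a one in row i.

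Fix i. Build a matrix by copying each column from a member of 𝓕, choosing a member with a one in row i whenever possible. By induction on passes and columns, the new matrix has the same transcript. So it has the same output, which is at most 2r. Its row i gives an increasing subsequence of length Σ_g s_{i,g}. Hence

$$\sum_{g=1}^r s_{i,g}\le 2\alpha r=kr/2 .$$

The inequality of arithmetic and geometric means gives ∏_g s_{i,g} ≤ (k/2)^r. Multiplying over the rows bounds |𝓕|. ∎

It follows that 2^{pSkr} ≥ 2^{r²}, that is, S ≥ r/(kp).

**Theorem 5.1.** *Let α and r be positive integers and n = 4αr². Every deterministic p-pass α-approximation of LIS on sequences in [n+1]^n uses at least √n/(8pα^{3/2}) bits.*

For polylogarithmic α and p this bound is √n/(log n)^{O(1)}. In contrast, Theorem 4.1 achieves a polylogarithmic factor with one pass and O(n^δ) bits.
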